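# Three Waves Suffice: Model Specification with Interactions of Any Order in Panels with Gaussian Covariate Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many waves of a panel are needed to learn which of $P$ covariates matter and how they enter. Each of $n$ independent units has its own unknown regression function. Its covariates are an unrestricted permanent component plus serially independent Gaussian shocks, whose common unknown covariance has eigenvalues bounded away from zero and infinity. The signal of a covariate is the mean square of its unit-level average partial effect. For bounded responses, the minimax signal strength for exact variable selection is of order $1$ with one wave, $1/\log\log(n/\log P)$ with two waves, and $\sqrt{\log P/n}$ with any fixed number of waves from three on. A procedure whose cost is linear in $P$ attains the last rate and needs only eight moments of the differenced response. At the same rate for the corresponding signals, it separates linear from nonlinear effects and finds the interactions of any fixed order. It uses no basis expansion and no smoothness, heredity or irrepresentable condition. For non-Gaussian shocks, we prove a sure screening property under moment and support conditions when the regression function is a fixed sum of linear and square-integrable components.

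## 1. Introduction

A researcher with many covariates must decide which of them matter and in what form. The second decision is the more expensive one. A covariate may act only jointly with others, and there are about $P^d$ candidate interactions of order $d$.

Dong, Ge, Li and Su (2026), henceforth DGLS, study both decisions for firm characteristics and stock returns. Their S-LASSO selects from a dictionary of linear terms, Hermite expansions and pairwise tensor products. Its consistency rests on an irrepresentable condition, which often fails in their own calibrated designs. The dictionary is so large that their main application keeps only interactions with firm size. Higher-order interactions are left open.

Their data form a panel, while their theory concerns independent observations. We show that the panel structure can remove all three obstacles. Consider

$$
Y_{it}=h_i(X_{it})+\epsilon_{it},\qquad X_{it}=W_i+V_{it}\in\mathbb R^P,\qquad i\le n,\quad t\le T. \tag{1}
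$$

The function $h_i$ and the permanent component $W_i$ are unobserved and may be arbitrarily related. The shocks $V_{it}$ are independent $N(0,\Psi)$ vectors, where $\Psi$ is unknown and well conditioned. Let $D_j$ be the mean square, across units, of the average partial effect of covariate $j$. For bounded responses, we determine how large the nonzero $D_j$ must be for exact selection.

| Number of waves | Minimax signal strength, up to constants |
|---|---|
| $T=1$ | $1$ |
| $T=2$ | $1/\log\log(n/\log P)$ |
| fixed $T\ge3$ | $\sqrt{\log P/n}$ |

In the worst case, the second wave gives consistency and almost nothing more. The third gives the parametric rate. The table is unchanged if all units share one regression function and $P\ge 3$.

**Example 1.1.** Let $h_i(x)=x_1x_2$, with all coordinates of $W_i$ and $V_{it}$ independent standard normal. The pooled regression of $Y$ on $X_1$ is zero. Within unit $i$, however, the slope on $X_1$ is $W_{i2}$, so $D_1=1$. The interaction appears as dispersion in the slope of a single covariate.

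**Example 1.2.** With the same covariates, let $Y=\pm1$ have mean $\frac12\prod_{j\in \mathbf Q}\operatorname{sign}(x_j)$, where $|\mathbf Q|=d$. In a cross-section, finding $\mathbf Q$ is the noisy parity problem. Its statistical query complexity is $P^{\Omega(d)}$ for fixed $d$ (Blum et al., 1994). Here $D_j=3^{1-d}/(2\pi\sqrt3)$ for $j\in\mathbf Q$. With three waves, Theorem 4.2 finds $\mathbf Q$ from $n=O(9^d\log P)$ units in $O(d\,3^dnP)$ operations.

**Literature Review**

Component selection in additive and interaction models is studied by Lin and Zhang (2006), Huang, Horowitz and Wei (2010), Freyberger, Neuhierl and Weber (2020), and DGLS. Rücker, Vogt and Linton (2026) treat high-dimensional nonlinear panels with interactive fixed effects. These methods list the candidate components in advance. Hao and Zhang (2014) avoid a full list through heredity, and Fan, Kong, Li and Lv (2016) screen with the squared response. Neither device detects Example 1.2.

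In nonseparable panels, two waves identify certain mean effects (Hoderlein and White, 2012; Chernozhukov et al., 2013). Mean effects vanish in both examples. Arellano and Bonhomme (2012) identify variances of linear random coefficients when there are more waves than such coefficients.

The closest moment identity is that of Kong et al. (2020), who recover the second moments of task-specific linear slopes from two observations per task; see also Duchi et al. (2022). In Kong et al., the covariates have mean zero in every task, which corresponds to $W_i=0$. Our results measure the cost of not knowing $W_i$.

The idea that shifted or temporally correlated inputs expose hidden interactions comes from learning theory. See Bshouty et al. (2005), Kalai, Samorodnitsky and Teng (2009), and Cornacchia, Mikulincer and Mossel (2025, 2026). Those papers have a single target function, sampled along a Boolean random walk or many times under one shift. In (1), each shift and each function is seen only $T$ times, and the covariates have an unknown correlation structure.

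We make three contributions. The first is the minimax classification above. Its two-wave case rests on a finite-interval version of the uncertainty principle of Hardy (1933), for which we prove matching upper and lower bounds. The second is a rate-optimal specification procedure with cost linear in $P$. The third is a screening theorem for non-Gaussian shocks, which covers the function class of DGLS extended to all interaction orders.

Section 2 sets out the model, Section 3 gives the procedure, Section 4 states the results and Section 5 concludes. The proofs are in the Appendices.

## 2. Model Setup

### 2.1 Relevant Covariates and Functional Forms

We drop the index $i$. A unit has an unobserved type $U$, which determines $W$ and the function $h_U$. Any additive fixed effect is part of $h_U$.

For a multi-index $k$, let $\partial^kh_U$ be the distributional derivative, so that no smoothness is presumed. The *specification of order $K$* is

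$$
\mathbf C_K=\{k:\ 1\le|k|\le K,\ \ \partial^kh_U\ne0\text{ with positive probability}\}.
$$

With $e_j$ the $j$th unit vector, $\mathbf C_2$ determines the relevant covariates, the nonlinear covariates and the interacting pairs:

$$
\mathbf Q=\{j:e_j\in\mathbf C_2\},\qquad \mathbf R=\{j:2e_j\in\mathbf C_2\},\qquad \mathbf S=\{(a,b):a<b,\ e_a+e_b\in\mathbf C_2\}.
$$

A relevant covariate that appears in neither $\mathbf R$ nor $\mathbf S$ enters only linearly. Larger $K$ describes higher-order interactions in the same way. The choice of $K$ governs what is reported and does not restrict $h_U$. We write $Q=|\mathbf Q|$.

### 2.2 Signal Strength

For Gaussian shocks, define

$$
\bar h_U(w)=E[h_U(w+V)\mid U],\qquad D_k=E\big[(\partial^k\bar h_U(W))^2\big],\qquad D_j=D_{e_j}.
$$

Under the moment condition below, $\bar h_U$ is analytic. When $h_U$ is smooth with moderate growth, $\partial_j\bar h_U(W)=E[\partial_jh_U(X_t)\mid U]$ is the unit's average partial effect.

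## 3. Estimation

From three waves, form

$$
Z=-\tfrac12(Y_1-Y_2)^2,\qquad p=X_1-X_3,\qquad q=X_2-X_3 .
$$

Let $\mu=\operatorname{Cov}(X_t,Y_t\mid U)$. Lemma A.1 shows that

$$
\operatorname{Cov}\big(Z,(a^\top p)(a^\top q)\big)=E(a^\top\mu)^2\qquad\text{for all }a\in\mathbb R^P, \tag{2}
$$

and that $\mu=\Psi\nabla\bar h_U(W)$ for Gaussian shocks. The right side of (2) is a mean square, so effects of opposite sign cannot cancel. The response in the third wave is not used.

The inputs are an eigenvalue bound $\Lambda\ge1$, a signal level $\delta\in(0,1]$ and an error probability $\alpha\in(0,1)$. Throughout, $P\ge2$ and

$$
\ell=\log(P/\alpha),\qquad \varepsilon=\sqrt{\ell/n},\qquad \theta=1/(4\Lambda^4),\qquad \tau=\theta\delta .
$$

Split the units into halves $I_1$ and $I_2$. Let $\widehat\Psi$ be the average of $(X_1-X_2)(X_1-X_2)^\top/2$ over $I_1$. Only the entries that are needed are computed.

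### 3.1 Step 1: Variable Selection

For $A\subset\{1,\dots,P\}$, define the following vectors, padded with zeros to length $P$:

$$
a_j(A)=\begin{cases}\Psi_{AA}^{-1}e_j,& j\in A,\\ \Lambda^{-1}\big(e_j-\Psi_{AA}^{-1}\Psi_{Aj}\big),& j\notin A.\end{cases}
$$

Let $\widehat a_j(A)$ be the same vector computed from $\widehat\Psi$, with a generalized inverse if necessary. Put $Z^*=\max(Z,-\varepsilon^{-1/2})$, let $\bar Z^*$ be its mean over $I_2$, and set

$$
\widehat w_j(A)=\frac1{|I_2|}\sum_{i\in I_2}(Z_i^*-\bar Z^*)\,\big(\widehat a_j(A)^\top p_i\big)\big(\widehat a_j(A)^\top q_i\big).
$$

Starting from $A_0=\emptyset$, iterate

$$
A_{l+1}=\{j:\widehat w_j(A_l)>\tau\}.
$$

Let $\widehat{\mathbf Q}$ be the set reached after $\lceil(2/\theta)\log(4/\tau)\rceil$ rounds.

*Remark.* This is hard thresholding with refitting (Foucart, 2011; Jain, Tewari and Kar, 2014), applied to random slopes. No individual slope can be estimated consistently, but the iteration needs only mean squares, which (2) supplies.

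### 3.2 Step 2: Model Specification

For centered jointly Gaussian variables, the Wick product is

$$
{:}\xi_1\cdots\xi_s{:}\ =\sum_{\pi}(-1)^{|\pi|}\prod_{\{u,v\}\in\pi}E(\xi_u\xi_v)\prod_{u\text{ unpaired}}\xi_u , \tag{3}
$$

where $\pi$ ranges over all collections of disjoint pairs from $\{1,\dots,s\}$.

Take $k=e_{j_1}+\dots+e_{j_r}$ with $2\le r\le K$ and all $j_l\in\widehat{\mathbf Q}$. Put $\xi_l=\widehat a_{j_l}(\widehat{\mathbf Q})^\top p$ and $\xi_{r+l}=\widehat a_{j_l}(\widehat{\mathbf Q})^\top q$. Treating the coefficient vectors as fixed, expand $E[Z\,{:}\xi_1\cdots\xi_{2r}{:}]$ by (3). Estimate each expectation in the expansion by the median of its sample means over $\lceil64K\ell\rceil$ equal blocks of $I_2$. Call the result $\widehat D_k$. The selected specification is

$$
\widehat{\mathbf C}_K=\{e_j:j\in\widehat{\mathbf Q}\}\cup\{k:\widehat D_k>\delta/2\}.
$$

## 4. Theoretical Results

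### 4.1 Assumptions

**Assumption 1.** Units are i.i.d. Given $U$, the pairs $(V_t,Y_t)$ are i.i.d. over $t$, and $E(Y_t\mid U,V_t)=h_U(W+V_t)$. The shock $V_t$ is independent of $U$, with mean zero and covariance $\Psi$. Finally, $E(Y_1-Y_2)^8\le2^8$.

*Remark.* The constant $2^8$ fixes the scale. Errors may be heteroskedastic, and no moments of $W$ or of the additive fixed effect are required.

**Assumption 2.** The eigenvalues of $\Psi$ lie in $[\Lambda^{-1},\Lambda]$.

*Remark.* Any fixed $\Lambda$ is allowed. The permanent components may be perfectly collinear.

**Assumption 3.** $V_t$ is Gaussian.

**Assumption 4.** $D_k\ge\delta$ for every $k\in\mathbf C_K$.

*Remark.* Sparsity need not be assumed separately, since these assumptions imply $Q\le2\Lambda/\delta$. The next result shows that Assumption 4 does not conceal a heredity condition.

**Proposition 4.1.** *Under Assumptions 1–3, $D_k=0$ whenever $\partial^kh_U=0$ almost surely. The converse holds if $h_U=b_0(U)+h$ for a common function $h$ and $W_{\mathbf Q}$ has a density.*

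### 4.2 Selection Consistency

**Theorem 4.2 (Exact specification from three waves).** *For every $K\ge1$ there is a constant $C_0=C_0(\Lambda,K)$ with the following property. Suppose that Assumptions 1–4 hold, $T\ge3$, and*

$$
C_0\sqrt{\log(P/\alpha)/n}\le\delta\le1 .
$$

*Then, with probability at least $1-\alpha$, we have $\widehat{\mathbf C}_K=\mathbf C_K$, and the procedure uses at most $C_0\{nP\delta^{-1}\log(2/\delta)+nQ^K\}$ arithmetic operations.*

*Remark.* Fix a common function $h$ of finitely many covariates and the law of $(W_{\mathbf Q},V_{\mathbf Q})$, with $W_{\mathbf Q}$ having a density. By Proposition 4.1, Assumption 4 then holds with a fixed $\delta$. Letting the inputs $\delta$ and $\alpha$ tend to zero slowly gives consistency whenever $\log P=o(n)$. Any estimator fitted to the selected specification then equals its oracle counterpart with probability tending to one.

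### 4.3 The Number of Waves

Let $\mathcal P(\delta)$ be the set of models that satisfy Assumptions 1–4 with $K=1$ and have $|Y_t|\le1$. Define

$$
\delta_T^*(n,P)=\inf\Big\{\delta>0:\ \inf_{\widetilde{\mathbf Q}}\ \sup_{\mathcal P(\delta)}\Pr(\widetilde{\mathbf Q}\ne\mathbf Q)\le\tfrac14\Big\},
$$

where $\widetilde{\mathbf Q}$ ranges over all selectors based on $T$ waves of $n$ units.

**Theorem 4.3 (One, two and three waves).** *For $P\ge2$ and $n\ge16\log P$,*

$$
\delta_1^*\asymp1,\qquad \delta_2^*\asymp\frac1{\log\log(n/\log P)},\qquad \delta_T^*\asymp\sqrt{\frac{\log P}{n}}\quad(T\ge3),
$$

*with constants depending only on $\Lambda$ and $T$. The lower bounds hold even if $\Psi=I$ is known and $Q\le2$. For $P\ge3$, the same rates hold in the subclass where $h_U$ does not depend on $U$.*

*Remark.* The models used for the lower bound in $\mathcal P(\delta)$ with $T\ge3$ satisfy Assumption 4 for every $K$. Hence, for fixed $\alpha\le1/4$, the rate in Theorem 4.2 is optimal for every $K$.

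*Remark.* The iterated logarithm has the following source. When $W$ is widely dispersed, only the covariate difference between two waves is informative. It reveals the mean squared modulus of the Fourier transform of $h_U(W+\cdot)$ times the normal density, up to frequency $\rho\asymp\sqrt{\log(n/\log P)}$. If this modulus had Gaussian decay at all frequencies, Hardy's theorem would force a bounded $h_U$ to be constant. Gaussian decay up to frequency $\rho$ leaves room for a signal of order exactly $1/\log\rho$ (Lemmas A.4–A.6). The lower bound uses widely dispersed $W$, so it need not survive restrictions on the law of $W$.

### 4.4 Non-Gaussian Shocks

The nonlinear components in DGLS are square integrable with respect to Lebesgue measure. For screening, this property can replace normality.

**Assumption 5.** The regression function is

$$
h_U(x)=b_0(U)+\sum_{j\in\mathbf Q}b_jx_j+\sum_{\emptyset\ne B\subset\mathbf Q}m_B(x_B),\qquad m_B\in L^2(\mathbb R^{B}).
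$$

The set $\mathbf Q$, the $b_j$, the $m_B$ and the law of $(W_{\mathbf Q},V_{\mathbf Q})$ do not change with $n$. The vector $W_{\mathbf Q}$ has a positive density, and $Ee^{t|V_{\mathbf Q}|}<\infty$ for some $t>0$. All coordinates of $V$ have uniformly bounded eighth moments.

For this case, use forward selection with $m\le P$ steps. Estimate $EZ$ and the entries of $\Psi$ and $E(Zpq^\top)$ by medians of $\lceil64\log(mP)\rceil$ block means. This gives vectors $\widehat a_j(A)$ and a plug-in estimate $\widehat G$ of $G=E(Zpq^\top)-E(Z)\Psi$. Start from $A=\emptyset$, and at each step add the $j\notin A$ that maximizes $\widehat a_j(A)^\top\widehat G\,\widehat a_j(A)$.

**Theorem 4.4 (Sure screening).** *Under Assumptions 1, 2 and 5, suppose that $m\to\infty$ and $m^2\log(mP)/n\to0$. Then the $m$ selected covariates contain $\mathbf Q$ with probability tending to one. The cost is $O(nPm)$.*

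*Remark.* The shocks may be skewed, discrete or nonlinearly dependent across coordinates. The conclusion is weaker than exact specification, but $m$ may grow arbitrarily slowly.

## 5. Conclusion

In model (1), a third wave lowers the minimax selection threshold from an inverse iterated logarithm to the parametric rate. Three waves also allow interactions of any fixed order to be found without listing the candidates among all $P$ covariates. These results assume independent units, serially independent shocks, and a regression function that is stable over the waves used. An application to stock returns would call for extensions to common time effects and persistent shocks, which we have not treated.

## Appendix A. Technical Lemmas

Constants $c,C>0$ depend at most on $\Lambda$ and $K$, except in B.4. For a function of $U$, $\|\cdot\|$ denotes its $L^2$ norm. We use four standard facts (Vershynin, 2018; Boucheron, Lugosi and Massart, 2013; Janson, 1997; Lugosi and Mendelson, 2019).

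- **(F1)** If $m+t\le n$, the sample second moment matrix of $n$ independent $N(0,\Sigma)$ vectors in $\mathbb R^m$ is within $C\|\Sigma\|_{\rm op}\sqrt{(m+t)/n}$ of $\Sigma$ in operator norm, with probability at least $1-2e^{-t}$.
- **(F2)** If $E|X|^s\le s!\,vb^{s-2}$ for all integers $s\ge2$, a sample mean is within $C(\sqrt{vt/n}+bt/n)$ of $EX$, with probability at least $1-2e^{-t}$.
- **(F3)** A quadratic polynomial $\xi$ of a Gaussian vector satisfies $\|\xi\|_{L^s}\le s\|\xi\|_{L^2}$ for $s\ge2$.
- **(F4)** A median of $b\le n$ block means is within $C\sqrt{b\operatorname{Var}(X)/n}$ of $EX$, with probability at least $1-e^{-b/8}$.

Put $\tilde Y_t=Y_t-E(Y_t\mid U)$ and $\beta=\Psi^{-1}\mu$. Assumption 1 and Bessel's inequality give

$$
\|Z\|_{L^4}\le2,\qquad E\beta^\top\Psi\beta\le E\tilde Y_t^2\le2,\qquad \|a^\top\mu\|^2\le2\Lambda|a|^2. \tag{4}
$$

**Lemma A.1.** *Under Assumptions 1 and 2, identity (2) holds. Under Assumptions 1–3, let*

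$$
\Theta(a_1,\dots,a_r)=E\Big[\tilde Y_1\,{:}\prod_la_l^\top V_1{:}\ \Big|\ U\Big].
$$

*Then $\Theta=\partial_{\Psi a_1}\cdots\partial_{\Psi a_r}\bar h_U(W)$, and*

$$
E\Big[Z\,{:}\prod_l(a_l^\top p)(a_l^\top q){:}\Big]=\|\Theta\|^2\le2\,r!\,\Lambda^r\prod_l|a_l|^2 .
$$

*In particular $\beta=\nabla\bar h_U(W)$, $\|\beta_j\|^2=D_j$ and $\sum_jD_j\le2\Lambda$.*

*Proof.* We have $Z=\tilde Y_1\tilde Y_2-\tilde Y_1^2/2-\tilde Y_2^2/2$, and $V_3$ is independent of $(Z,V_1,V_2)$. Hence

$$
E[Z(pq^\top-\Psi)]=E[ZV_1V_2^\top]=E[\mu\mu^\top],
$$

because the two squared terms contribute zero. This is (2).

For centered Gaussian $\xi$, let $\mathcal E(\xi)=\exp(\xi-E\xi^2/2)$. The Wick product (3) is the mixed derivative of $\mathcal E(\sum_us_u\xi_u)$ at zero. Shifting the normal density gives

$$
M(s):=E[\tilde Y_1\mathcal E(s^\top V_1)\mid U]=\bar h_U(W+\Psi s)-\bar h_U(W).
$$

Differentiation yields the formula for $\Theta$. Next,

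$$
\mathcal E(s^\top p+t^\top q)=\mathcal E(s^\top V_1)\,\mathcal E(t^\top V_2)\,\mathcal E(-(s+t)^\top V_3).
$$

Thus $E[Z\mathcal E(s^\top p+t^\top q)]$ equals $E[M(s)M(t)]$ plus a function of $s$ alone and a function of $t$ alone. Differentiating in both $s$ and $t$ along $a_1,\dots,a_r$ proves the identity.

The upper bound follows from Cauchy–Schwarz and $E({:}\prod_l a_l^\top V_1{:})^2\le r!\prod_l a_l^\top\Psi a_l$. The final claims follow from the case $r=1$ and (4). ∎

For a set $A$, let $\gamma=\Psi_{AA}^{-1}\mu_A$, padded with zeros, and define

$$
r(A)=E(\beta-\gamma)^\top\Psi(\beta-\gamma),\qquad z_j=a_j(A)^\top\mu,\qquad w_j=w_j(A)=\|z_j\|^2 .
$$

The vector $\gamma$ minimizes $E(\beta-g)^\top\Psi(\beta-g)$ over random vectors $g$ supported on $A$. Also $0\le r(A)\le2$.

**Lemma A.2.** *Under Assumptions 1 and 2, for all sets $A$ and $B$,*

$$
r(B)\le r(A)+\Lambda\Big(\sum_{j\in A\setminus B}w_j-\sum_{j\in B\setminus A}w_j\Big). \tag{5}
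$$

*Under Assumptions 1–4,*

$$
\delta|\mathbf Q\setminus A|+\sum_{j\in A\setminus\mathbf Q}w_j\le\Lambda r(A),\qquad \sum_{j\in\mathbf Q\setminus A}w_j\ge\Lambda^{-3}r(A). \tag{6}
$$

*Proof.* The vector $\Psi(\beta-\gamma)$ vanishes on $A$, and $z=\gamma+\Lambda^{-1}\Psi(\beta-\gamma)$. Expanding around $\gamma$ and using $\Psi\preceq\Lambda I$ gives

$$
E(\beta-g)^\top\Psi(\beta-g)\le r(A)+\Lambda\big(E|g-z|^2-E|\gamma-z|^2\big).
$$

Take $g=z$ on $B$ and $g=0$ elsewhere to obtain (5).

Under normality, $\beta$ is supported on $\mathbf Q$. The first part of (6) then follows from $E|\beta-\gamma|^2\le\Lambda r(A)$. For the second part,

$$
r(A)=\Lambda\sum_{j\in\mathbf Q\setminus A}E(\beta_jz_j)\le\Lambda\Big(\Lambda r(A)\sum_{j\in\mathbf Q\setminus A}w_j\Big)^{1/2}. \qquad∎
$$

**Lemma A.3.** *Suppose that Assumptions 1–4 hold.*

*(a) Let $m\ge1$ and $m\varepsilon^2\le c$. With probability at least $1-\alpha/4$, the following hold whenever $|A\cup J|\le m$. The submatrix of $\widehat\Psi-\Psi$ on $A\cup J$ has norm at most $C\sqrt m\,\varepsilon$. For $j\in J$, $|\widehat a_j(A)-a_j(A)|\le C\sqrt m\,\varepsilon$. The matrix with columns $\widehat a_j(A)$, $j\in J$, has norm at most $C$.*

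*(b) Let $\eta=\theta^2/24$ and $C_0\varepsilon\le\delta\le1$, with $C_0$ large. With probability at least $1-\alpha/2$, part (a) holds with $m=Q+4/\tau$, and*

$$
\sum_{j\in J}|\widehat w_j(A)-w_j(A)|\le\eta\Big\{\delta|J|+\delta|A\triangle\mathbf Q|+\sum_{j\in J}w_j(A)\Big\} \tag{7}
$$

*for all $J$ and all $A$ with $|A\triangle\mathbf Q|\le2/\tau$.*

*Proof.* (a) Apply (F1) with $t=Cm\ell$ to each of the at most $(P+1)^m$ index sets. The corresponding submatrices of $\widehat\Psi$ then have eigenvalues in $[1/(2\Lambda),2\Lambda]$. Inversion is bounded and Lipschitz on such matrices, which gives the remaining claims.

(b) Here $m\le C/\delta$. Condition on $I_1$ and on the event in (a). Let $\tilde w_j=\|\widehat a_j(A)^\top\mu\|^2$. By (4), $|\tilde w_j^{1/2}-w_j^{1/2}|\le C\varepsilon/\sqrt\delta$. For large $C_0$, this gives

$$
|\tilde w_j-w_j|\le\eta w_j+\eta\delta/2. \tag{8}
$$

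Put $k=\max(1,|A\triangle\mathbf Q|)$, so that $k\varepsilon\le1$. Take $|J|\le k$ and signs $s_j$, and define

$$
H=\sum_{j\in J}s_j\widehat a_j(A)\widehat a_j(A)^\top,\qquad \xi=p^\top Hq-\operatorname{tr}(H\Psi).
$$

Then $E\xi=0$ and $\|\xi\|_{L^2}\le C\|H\|_F\le C\sqrt k$. With bars denoting means over $I_2$, the definition of $\widehat w_j$ and (2) give

$$
\sum_Js_j\widehat w_j=\overline{Z^*\xi}-\bar Z^*\bar\xi,\qquad \sum_Js_j\tilde w_j=E(Z\xi).
$$

By (4) and (F3), the truncation bias satisfies $|E(Z-Z^*)\xi|\le\varepsilon E|Z|^3|\xi|\le C\varepsilon\sqrt k$. For $s\ge2$,

$$
E|Z^*\xi|^s\le\varepsilon^{-(s-2)/2}\|Z\|_{L^4}^2\|\xi\|_{L^{2s}}^s\le s!\,Ck\,\big(C\sqrt{k/\varepsilon}\big)^{s-2}.
$$

Apply (F2) with $t=Ck\ell$. It gives

$$
|\overline{Z^*\xi}-E(Z^*\xi)|\le Ck\varepsilon(1+\sqrt{k\varepsilon})\le Ck\varepsilon .
$$

In the same way, $|\bar\xi|\le Ck\varepsilon$ and $|\bar Z^*|\le C$.

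For each $k$ there are at most $P^{5k}$ choices of $A$, $J$ and the signs. A union bound over these choices and over $k$ shows that, with probability at least $1-\alpha/4$,

$$
\sum_J|\widehat w_j-\tilde w_j|\le Ck\varepsilon\qquad\text{whenever }|J|\le k.
$$

Split an arbitrary $J$ into $\lceil|J|/k\rceil$ such sets. The sum is then at most $C\varepsilon(|J|+|A\triangle\mathbf Q|)$. Together with (8), this proves (7). ∎

The remaining lemmas concern two waves. In them, $z=x+iy$ is a complex variable and all constants are absolute.

**Lemma A.4 (Hardy's principle on a finite interval).** *Let $\rho$ be sufficiently large. Suppose that $F$ is entire, that $|F(z)|\le e^{y^2/2}$ everywhere, and that $|F(iy)|\le2$ for $|y|\le\rho$. Then $|F'(0)|^2\le C/\log\rho$.*

*Proof.* The function $u=\log|F/2|$ is subharmonic and at most $y^2/2$. It is nonpositive on both axes within $|z|\le\rho$. Work in any one quadrant, with $r=|z|$ and with $\psi\in[0,\pi/2]$ the angle from the imaginary axis.

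In the quarter disc of radius $\rho$, the harmonic measure of the arc is

$$
\frac2\pi\arctan\frac{2t\sin2\psi}{1-t^2},\qquad t=r^2/\rho^2 .
$$

Since $u\le\rho^2/2$ on the arc, it follows that

$$
u\le r^2\sin2\psi\qquad\text{for }r\le\rho/2. \tag{9}
$$

Let $L=L(r)=4+\log(\rho/(2r))$ and $\Omega=\{0<r<\rho/2,\ 0<\psi<\pi/2-2/L\}$. With $w=re^{i\psi}$, consider the harmonic function

$$
b=\operatorname{Im}\frac{w^2}{\log(e^4\rho/(2w))}=r^2\,\frac{L\sin2\psi+\psi\cos2\psi}{L^2+\psi^2}.
$$

For $\pi/4\le\psi\le\pi/2-2/L$, we have $\sin2\psi\ge\sin(4/L)\ge\pi/L$. Hence $\psi\cos2\psi\ge-(L/2)\sin2\psi$ on the closure of $\Omega$, and $b\ge r^2\sin(2\psi)/(4L)$ there.

We check that $u\le16b$ on the boundary of $\Omega$.

- On $\psi=0$ and at the origin, $u\le0=b$.
- On $r=\rho/2$, we have $L=4$ and (9) applies.
- On $\psi=\pi/2-2/L$, we have $u\le y^2/2\le2r^2/L^2$, while $16b\ge4\pi r^2/L^2$.

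The maximum principle gives $u\le16b\le32r^2/L$ in $\Omega$. In the rest of the quarter disc of radius $\rho/2$, $u\le2r^2/L^2$.

Take $r^2=(\log\rho)/64$. For large $\rho$ we have $L\ge\frac12\log\rho$, so $|F|\le2e$ on the circle of radius $r$. Cauchy's estimate completes the proof. ∎

**Lemma A.5.** *For sufficiently large $\rho$, there is an analytic map $F:\{|z|<\rho\}\to\mathbb C^3$, real on the real axis, such that*

$$
|F(z)|\le Ce^{y^2/4},\qquad \sum_{l=1}^3F_l(z)F_l(-z)=1,\qquad |F'(0)|^2\ge c/\log\rho .
$$

*Proof.* We build an odd function that is small on both axes, and then complete it by a factorization of Fejér–Riesz type.

*A uniform Mittag-Leffler bound.* Let $\nu=1/\log\rho\le1/10$ and $s=1+\nu$. Define $\mathcal M(w)=\sum_{m\ge0}w^m/\Gamma(1+m/s)$. For $\pi/(2s)<\chi<\pi/s$, let $\mathcal H$ be the upward oriented contour made of the rays $\arg u=\pm\chi$, $|u|\ge1$, and the arc $|u|=1$, $|\arg u|\le\chi$. The classical representation (Podlubny, 1999, Section 1.2) is

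$$
\mathcal M(w)=\frac s{2\pi i}\int_{\mathcal H}\frac{e^{u^s}}{u-w}\,du+s\,e^{w^s}\,\mathbf 1\{|w|>1,\ |\arg w|<\chi\},\qquad w\notin\mathcal H .
$$

For $|w|\ge2$, choose $\chi\in\{0.6\pi,0.8\pi\}$ at distance at least $0.1\pi$ from $|\arg w|$. The distance from $w$ to $\mathcal H$ is then bounded below, and $\cos(s\chi)\le\cos(0.6\pi)<0$. So the integral is bounded uniformly in $\nu$. For $|w|\le2$, the series is uniformly bounded. Therefore

$$
|\mathcal M(w)|\le C+C\exp(\operatorname{Re}w^s)\,\mathbf 1\{|\arg w|\le\pi/(2s)\}. \tag{10}
$$

*The odd function.* Put $\lambda=\nu/(64e^2)$ and

$$
F_3(z)=c_0\,\frac{\mathcal M(i\lambda z^2)-\mathcal M(-i\lambda z^2)}{2i\sqrt\lambda\,z}.
$$

This function is entire, odd and real on the real axis, and $F_3'(0)\ge c_0\sqrt\lambda$. Its series shows that $|F_3|\le Cc_0$ when $\lambda|z|^2\le1$.

For the other points with $|z|<\rho$, symmetry allows us to take $z=re^{i\phi}$ with $0\le\phi\le\pi/2$. The exponential term in (10) appears only for $w=-i\lambda z^2$, and only if $|2\phi-\pi/2|\le\pi/(2s)$. This excludes both axes and forces $\sin\phi\ge\nu/4$. In that case, since $\rho^{2\nu}=e^2$,

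$$
\operatorname{Re}w^s\le(\lambda r^2)^s\sin2\phi\le2e^2\lambda r^2\sin\phi\le8e^2(\lambda/\nu)y^2=y^2/8 .
$$

With a small absolute $c_0$, we obtain $|F_3|\le1/2$ on both axes and $|F_3|\le e^{y^2/8}$ in the disc.

*The completion.* Write $1+F_3(z)^2=H(z^2)$. The function $H$ is entire and takes values in $[3/4,5/4]$ on $(-\rho^2,\rho^2)$. For nonreal $\zeta$, set

$$
I(\zeta)=\frac1{2\pi i}\int_{-\rho^2}^{\rho^2}\frac{\log H(t)}{t-\zeta}\,dt .
$$

Up to sign, $\operatorname{Re}I$ is half a Poisson integral, so it is bounded. The jump of $I$ across the interval is $\log H$. Hence the function $a$ equal to $e^{I}$ above the interval and to $He^{I}$ below it is analytic in $|\zeta|<\rho^2$.

Let $a^*(\zeta)=\overline{a(\bar\zeta)}$. Since $\overline{I(\bar\zeta)}=-I(\zeta)$, we have $aa^*=H$. Moreover, $|a|+|a^*|\le C(1+|H|)$. Define

$$
F_1(z)=\frac{a(z^2)+a^*(z^2)}2,\qquad F_2(z)=\frac{a(z^2)-a^*(z^2)}{2i}.
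$$

These functions are even, real on the real axis and bounded by $Ce^{y^2/4}$. They satisfy $F_1^2+F_2^2-F_3^2=1$, which is the required identity. ∎

**Lemma A.6.** *Let $V_1,V_2$ be independent $N(0,1)$ variables. For sufficiently large $\rho$, there is $g:\mathbb R\to[-\frac12,\frac12]^3$ such that*

$$
|E\,V_1g(V_1)|^2\ge c/\log\rho,\qquad \operatorname{Var}\big(E[g(V_1)^\top g(V_2)\mid V_1-V_2]\big)\le Ce^{-c\rho^2}.
$$

*Proof.* Take $F=\sum_mf_mz^m$ from Lemma A.5. Let $\omega=V_1+iN$, with $N$ an independent standard normal variable, and put

$$
g(v)=E[F(\omega)\mathbf 1\{|\omega|\le\rho/2\}\mid V_1=v].
$$

Then $g$ is real and $|g|\le CEe^{N^2/4}\le C$. We rescale it at the end. By rotation invariance, $E\,V_1g(V_1)=f_1E[V_1^2\mathbf 1\{|\omega|\le\rho/2\}]$. This proves the first claim.

For the second, we compare $g$ with a polynomial. Let $M=\lfloor\rho^2/2\rfloor$ and

$$
\tilde F(z)=\sum_{m\le M}f_mz^m,\qquad \tilde g(v)=E\tilde F(v+iN)=\sum_{m\le M}f_m\mathrm{He}_m(v),
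$$

where $\mathrm{He}_m$ are the monic Hermite polynomials for the standard normal law. Cauchy's estimate gives $|f_m|\le Ce^{r^2/4}r^{-m}$ for $r\le\rho$. For $m\le M$, the minimizing radius $\sqrt{2m}$ is admissible. Hence, for such $m$ and all $t>0$,

$$
|f_m|t^m\le Ce^{t^2/4},\qquad m!\,|f_m|^2\le C(2/3)^m. \tag{11}
$$

Using $r=\rho$ for $m>M$, we obtain

$$
E|g(V_1)-\tilde g(V_1)|\le Ce^{\rho^2/4}2^{-M}+C(M+1)E\big[e^{|\omega|^2/4}\mathbf 1\{|\omega|>\rho/2\}\big]\le Ce^{-c\rho^2}. \tag{12}
$$

By Lemma A.5, $\tilde F(z)^\top\tilde F(-z)=1+\sum_{M<m\le2M}b_mz^m$. Put $\Delta=V_1-V_2$. The formula $E[\mathrm{He}_m(V_1)e^{i\xi V_1}]=(i\xi)^me^{-\xi^2/2}$ and uniqueness of Fourier transforms give

$$
E[\tilde g(V_1)^\top\tilde g(V_2)\mid\Delta]=1+\sum_{m>M}b_m2^{-m/2}\mathrm{He}_m(\Delta/\sqrt2).
$$

The sum has squared $L^2$ norm $\sum_{m>M}b_m^2m!\,2^{-m}$. By Cauchy–Schwarz, $\sum_u\binom mu=2^m$ and (11),

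$$
b_m^2m!\,2^{-m}\le\sum_{\substack{u+v=m\\u,v\le M}}u!\,|f_u|^2\,v!\,|f_v|^2\le C(m+1)(2/3)^m .
$$

Together with (12), this shows that $E[g(V_1)^\top g(V_2)\mid\Delta]$ is within $Ce^{-c\rho^2}$ of $1$ in $L^1$. It is also bounded, so its variance is at most $Ce^{-c\rho^2}$. Finally, divide $g$ by an absolute constant. ∎

## Appendix B. Proofs

### B.1 Proof of Proposition 4.1

Almost surely, $h_U(W+\cdot)$ is square integrable under $N(0,\Psi)$. If $\partial^kh_U=0$, test this equation against the normal density centered at $W$, multiplied by a smooth cutoff. Removing the cutoff by dominated convergence gives $\partial^k\bar h_U(W)=0$.

Conversely, let $h$ be common and $D_k=0$. The analytic function $\partial^k\bar h$ of $w_{\mathbf Q}$ vanishes on a set of positive measure, so it vanishes identically. Fix $w$ for which $h(w+\cdot)$ is square integrable under $N(0,\Psi)$, and let $\sum_mh_m$ be its Hermite expansion grouped by degree. The Gaussian smoothing of $h_m$ is the Taylor term of degree $m$ of $\bar h$ at $w$. On polynomials, smoothing is injective and commutes with $\partial^k$. So $\partial^kh_m=0$ for every $m$. The expansion converges locally in $L^2$, and therefore $\partial^kh=0$. ∎

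### B.2 Proof of Theorem 4.2

*Step 1.* Work on the event of Lemma A.3(b). Define

$$
\Phi(A)=r(A)+\Lambda\tau(|A|-Q).
$$

By (6), $\tau|\mathbf Q\setminus A|\le r(A)/(4\Lambda^3)$. Consequently, for every $A$,

$$
\Lambda\tau|A\triangle\mathbf Q|\le\Phi(A)\le r(A)+\Lambda\tau|A\setminus\mathbf Q|. \tag{13}
$$

Fix $A$ with $\Phi(A)\le2$, so that (7) applies. Write $w_j=w_j(A)$ and

$$
F(B)=\sum_{j\in B\setminus A}(\tau-w_j)+\sum_{j\in A\setminus B}(w_j-\tau).
$$

Then (5) reads $\Phi(B)\le\Phi(A)+\Lambda F(B)$. By (6),

$$
F(A\cup\mathbf Q)\le-\frac{3r(A)}{4\Lambda^3},\qquad F(A\cap\mathbf Q)\le\Lambda r(A)-\tau|A\setminus\mathbf Q| .
$$

The set $A^\circ=\{j:w_j>\tau\}$ minimizes $F$. Average the last two bounds with weights $1-\theta$ and $\theta$, and use (13). This gives

$$
F(A^\circ)\le-\frac{r(A)}{4\Lambda^3}-\theta\tau|A\setminus\mathbf Q|\le-\frac{\theta}{\Lambda}\Phi(A).
$$

In particular, $\Phi(A^\circ)\le\Phi(A)$.

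The algorithm moves to $A'=\{j:\widehat w_j>\tau\}$. Let $J=A'\triangle A^\circ$ and $x=F(A')-F(A^\circ)$. For $j\in J$, the threshold lies between $w_j$ and $\widehat w_j$, so

$$
x=\sum_J|w_j-\tau|\le\sum_J|\widehat w_j-w_j| .
$$

Since $\sum_Jw_j\le\delta|J|+x$, inequality (7) yields $x\le2\eta\delta(2|J|+|A\triangle\mathbf Q|)$. Also $|J|\le|A'\triangle\mathbf Q|+|A^\circ\triangle\mathbf Q|$. By (13) and the choice of $\eta$,

$$
\Lambda x\le\frac{6\eta}\theta\{\Phi(A)+\Phi(A')\}=\frac\theta4\{\Phi(A)+\Phi(A')\}.
$$

Insert this into $\Phi(A')\le(1-\theta)\Phi(A)+\Lambda x$ to obtain

$$
\Phi(A')\le(1-\theta/2)\Phi(A).
$$

Since $\Phi(\emptyset)\le2$, this contraction applies in every round. At termination $\Phi<\tau$, and (13) gives $\widehat{\mathbf Q}=\mathbf Q$.

*Step 2.* It suffices to study the statistics computed with the nonrandom set $\mathbf Q$. Condition on $I_1$. For $j\in\mathbf Q$, the vector $\Psi a_j(\mathbf Q)$ agrees with $e_j$ on $\mathbf Q$, and $\bar h_U$ depends only on these coordinates. Lemma A.1 therefore gives

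$$
D_k=\|\Theta(a_{j_1}(\mathbf Q),\dots,a_{j_r}(\mathbf Q))\|^2 .
$$

Let $\tilde D_k$ be the same expression with $\widehat a$ in place of $a$. It equals $E[Z\,{:}\xi_1\cdots\xi_{2r}{:}]$. Since $\Theta$ is a bounded multilinear map, Lemma A.3 gives

$$
|\tilde D_k^{1/2}-D_k^{1/2}|\le C\varepsilon/\sqrt\delta\le\sqrt\delta/10 .
$$

The expansions (3) involve at most $2P^{6K}$ expectations, each of a variable with second moment at most $C$. By (F4), all are estimated within $C\varepsilon$ with probability at least $1-\alpha/2$. On that event, $|\widehat D_k-\tilde D_k|\le C\varepsilon\le\delta/10$.

Thus $\widehat D_k\le0.11\delta$ if $D_k=0$, and $\widehat D_k\ge0.71\delta$ if $D_k\ge\delta$. Proposition 4.1 and Assumption 4 give $\widehat{\mathbf C}_K=\mathbf C_K$.

*Cost.* By (13), every iterate has size at most $C/\delta\le n$. Computing the required columns of $\widehat\Psi$, the vectors $\widehat a_j$ and all the scores takes $O(nP/\delta)$ operations per round. There are $O(\log(2/\delta))$ rounds. Step 2 takes $O(nP/\delta+nQ^K)$ operations. ∎

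### B.3 Proof of Theorem 4.3

Put $N=n/\log P\ge16$. By Lemma A.1, $\delta>2\Lambda$ forces $\mathbf Q=\emptyset$, so $\delta_T^*\le2\Lambda$ always. This proves the upper bound for $T=1$, and it lets us assume that $N$ is large in the other upper bounds. For $T\ge3$, apply Theorem 4.2 with $K=1$ and $\alpha=1/4$.

*(a) Upper bound for two waves.* For $b$ with $b^\top\Psi b=1$, define

$$
F_b(z)=E[Y_1e^{zb^\top V_1-z^2/2}\mid U],\qquad \varphi_b(\xi)=E[Y_1Y_2\cos(\xi b^\top(X_1-X_2))].
$$

Boundedness of $Y$ and conditional independence give

$$
|F_b(z)|\le e^{y^2/2},\qquad F_b'(0)=b^\top\mu,\qquad \|F_b(i\xi)\|^2=e^{\xi^2}\varphi_b(\xi).
$$

Apply Lemma A.4 to the inner product of $F_b$ with an arbitrary unit vector of $L^2(U)$. It shows that

$$
\sup_{0\le\xi\le\rho}e^{\xi^2}\varphi_b(\xi)\le4\quad\Longrightarrow\quad\|b^\top\mu\|^2\le C/\log\rho . \tag{14}
$$

Set $\rho^2=(\log N)/8$ and $\delta=C_1/\log\rho$, with $C_1$ large. Then $Q\le\log\rho$. For $|A|\le\log\rho$ and $j\notin A$, let $b$ be $a_j(A)$ normalized so that $b^\top\Psi b=1$. Let $\widehat b$ be its plug-in estimate from $I_1$. Let $\widehat\varphi_{j,A}(\xi)$ be the mean of $Y_1Y_2\cos(\xi\widehat b^\top(X_1-X_2))$ over $I_2$.

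Take a regular grid of $[0,\rho]$ with mesh of order $N^{-1/4}$, including the endpoints. Accept $A$ if $e^{\xi^2}\widehat\varphi_{j,A}(\xi)\le2$ for all $j\notin A$ and all grid points. Return a smallest accepted set, found by exhaustive search.

By Lemma A.3(a), Hoeffding's inequality and a union bound, with probability at least $3/4$ all these statistics satisfy

$$
|\widehat\varphi_{j,A}(\xi)-\varphi_b(\xi)|\le C\rho\sqrt{\log\rho/N}+C\sqrt{\log N/N}=o(e^{-\rho^2}).
$$

If $A=\mathbf Q$, then $b^\top V_1$ is independent of the relevant coordinates of $V_1$. So $F_b=E(Y_1\mid U)$, and $\mathbf Q$ is accepted.

Now let $A$ be any accepted set. The function $\varphi_b$ is $\sqrt2$-Lipschitz and the mesh is $o(e^{-\rho^2})$, so the hypothesis of (14) holds. Since $a_j(A)^\top\Psi a_j(A)\le1$, we get $w_j(A)\le C/\log\rho$ for all $j\notin A$. If $\mathbf Q\not\subset A$, however, (6) gives some $j\notin A$ with $w_j(A)\ge\delta/\Lambda^4$. This is impossible for large $C_1$. Every accepted set therefore contains $\mathbf Q$, and the output is $\mathbf Q$.

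*(b) A testing bound.* Let $\mathbb P_0$ be a law for one unit with $\mathbf Q=\emptyset$. For $j\le P$, let $\mathbb P_j$ have $\mathbf Q=\{j\}$ and likelihood ratio $\mathcal L_j$. Suppose that

$$
E_0\mathcal L_j\mathcal L_{j'}=1\quad(j\ne j'),\qquad E_0\mathcal L_j^2\le e^{1/(2N)}. \tag{15}
$$

The $\chi^2$ divergence of $P^{-1}\sum_j\mathbb P_j^{\otimes n}$ from $\mathbb P_0^{\otimes n}$ is then at most $(\sqrt P-1)/P\le1/4$. So their total variation distance is at most $1/4$. Under the prior with mass $1/2$ on $\mathbb P_0$ and $1/(2P)$ on each $\mathbb P_j$, every selector errs with probability at least $3/8$.

In (c) and (d), we take $\Psi=I$ and $Y_t\in\{-1,1\}$. The type includes a uniform random sign $s$.

*(c) Lower bounds for $T=1$ and $T\ge3$.* Let $W=0$ and $g_0(v)=(\sin v+\cos v-e^{-1/2})/3$. This function is bounded by one and has mean zero under $N(0,1)$. Take $h_U=0$ under $\mathbb P_0$, and $h_U(x)=s\vartheta g_0(x_j)$ under $\mathbb P_j$, with $0<\vartheta\le1$. Under $\mathbb P_j$, $D_k=\vartheta^2/(9e)$ for all $k\in\mathbf C_K$ and all $K$. The likelihood ratio is

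$$
\mathcal L_j=E_s\prod_{t\le T}\{1+s\vartheta Y_tg_0(V_{tj})\}.
$$

The first condition in (15) holds, and $E_0\mathcal L_j^2\le\cosh(T\vartheta^2)\le e^{T^2\vartheta^4/2}$. Choose $\vartheta^2=1/(T\sqrt N)$ to get $\delta_T^*\ge1/(9eT\sqrt N)$. For $T=1$, we have $\mathcal L_j\equiv1$ even when $\vartheta=1$, so $\delta_1^*\ge1/(9e)$.

*(d) Lower bound for two waves.* Take $g$ from Lemma A.6. Let the type consist of independent $s$, a uniform index $l\in\{1,2,3\}$, and $W\sim N(0,\sigma^2I)$. Under $\mathbb P_j$, put $h_U(x)=s\,g_l(x_j-W_j)$. Then $D_j\ge c/\log\rho$. With $\Delta=V_1-V_2$, define

$$
\kappa(\Delta_j)=\tfrac13E[g(V_{1j})^\top g(V_{2j})\mid\Delta_j],\qquad \bar\kappa=E\kappa(\Delta_j)=\tfrac13|Eg(V_{1j})|^2\in[0,\tfrac14].
$$

Under $\mathbb P_0$, put $h_U=s\sqrt{\bar\kappa}$.

In all these models, $W$ is independent of $(V_1,V_2,Y_1,Y_2)$. Replacing the observed average $(X_1+X_2)/2$ by $W$ changes the law of the sample by a total variation distance that vanishes as $\sigma\to\infty$. Since $W$ is uninformative, it suffices to verify (15) for the observations $(\Delta,Y_1,Y_2)$.

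Given $\Delta$, the outcome $(y_1,y_2)$ has probability $\{1+y_1y_2\kappa(\Delta_j)\}/4$ under $\mathbb P_j$, and $(1+y_1y_2\bar\kappa)/4$ under $\mathbb P_0$. Therefore

$$
E_0\mathcal L_j\mathcal L_{j'}=1+\frac{\operatorname{Cov}(\kappa(\Delta_j),\kappa(\Delta_{j'}))}{1-\bar\kappa^2}.
$$

By Lemma A.6, (15) holds when $\rho^2=C\log N$ with $C$ large. This gives $\delta_2^*\ge c/\log\log N$.

*(e) A common regression function.* Apply (c) or (d) to $P-1$ coordinates, and let $\delta<1/e$ be the resulting signal. Call the remaining coordinate $x_0$. Draw $M$ independent types $U_1,\dots,U_M$ from the model in question and freeze them.

Give each unit a uniform label $m\le M$ and the permanent component $(2\pi Mm,\,W(U_m))$. Let $m(x_0)$ be the label whose value $2\pi Mm$ is nearest to $x_0$. Generate $Y_t^\circ\in\{-1,1\}$ with mean $h_{U_{m(X_{t0})}}(X_{t,-0})$, and set

$$
Y_t=(Y_t^\circ+\sin X_{t0})/2 .
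$$

Given the frozen types, all units share one regression function, and $|Y_t|\le1$.

Let $M\to\infty$. With probability tending to one, the $n$ labels are distinct and $m(X_{t0})$ equals the unit's label in every observation. Averaged over the frozen types, the law of the sample $(X,Y^\circ)$ therefore approaches in total variation that of the original experiment with one uninformative coordinate added.

By the law of large numbers, $D_0\to1/(4e)$ in probability, and $D_j\to\delta/4$ under the $j$th alternative. With probability tending to one, the constructed model thus lies in $\mathcal P(\delta/5)$. Its relevant set is $\{0\}$ under the null and $\{0,j\}$ under the $j$th alternative. The error bound $3/8-o(1)>1/4$ carries over, and $\log(P-1)\asymp\log P$ for $P\ge3$. The upper bounds apply to every subclass. ∎

### B.4 Proof of Theorem 4.4

We first show that there is $\delta_0>0$, independent of $n$, such that

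$$
\max_{j\in\mathbf Q\setminus A}w_j(A)\ge\delta_0\qquad\text{whenever }\mathbf Q\not\subset A. \tag{16}
$$

Suppose not. Then there is a sequence of models and sets along which $J=\mathbf Q\setminus A$ is fixed and nonempty, and $w_j(A)\to0$ for all $j\in J$. The functions $E[a_j(A)^\top V\mid V_{\mathbf Q}]$ are bounded in the fixed space $L^2(V_{\mathbf Q})$. Pass to a subsequence along which they converge weakly to limits $u_j$.

These limits satisfy $Eu_j=0$, and $E(u_jV_k)=0$ for $k\in\mathbf Q\setminus J$. The matrix $(E\,u_jV_k)_{j,k\in J}$ is a limit of Schur complements of $\Psi$ divided by $\Lambda$. It is therefore at least $\Lambda^{-2}I$.

Write $h=h_U-b_0(U)$. For almost every $w$, $h(w+V_{\mathbf Q})$ is square integrable. Weak convergence, Fatou's lemma and positivity of the density of $W_{\mathbf Q}$ give, for $j\in J$ and almost every $w$,

$$
0=E[h(w+V_{\mathbf Q})u_j]=\sum_{k\in J}b_kE(u_jV_k)+\sum_BE[m_B(w_B+V_B)u_j]. \tag{17}
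$$

By Minkowski's inequality, the term indexed by $B$ belongs to $L^2(\mathbb R^B)$.

The constant and each of these terms vanish separately. To see this, convolve (17) with a standard normal density. The term indexed by $B$ becomes continuous and vanishes at infinity in $\mathbb R^B$. Sending all coordinates to infinity shows that the constant is zero. Sending the coordinates outside $B$ to infinity, and using induction on $|B|$, shows that each smoothed term is zero. Gaussian convolution is injective on $L^2$, which proves the claim.

The vanishing constants give $b_k=0$ for $k\in J$. If $j\in B\cap J$, Fourier transformation gives

$$
\widehat m_B(\xi)\,E[u_je^{i\xi^\top V_B}]=0\qquad\text{almost everywhere.}
$$

The second factor is real analytic by the exponential moment condition. Its $j$th partial derivative at zero is $iE(u_jV_j)\ne0$, so the factor is nonzero almost everywhere. Hence $m_B=0$. No covariate in $J$ is relevant, which is a contradiction. This proves (16).

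By (F4) and the eighth moment bounds, all estimated entries have error $O(\sqrt{\log(mP)/n})$ with probability tending to one. On submatrices of size at most $m$, the operator norm error is at most $m$ times larger, so it tends to zero. By (2), the selection scores converge to $w_j(A)$ uniformly over $|A|<m$ and $j\notin A$.

While $\mathbf Q\not\subset A$, the chosen covariate therefore has $w_j(A)\ge\delta_0/2$. By (5), adding it lowers $r(A)$ by at least $\delta_0/2$. Since $0\le r\le2$, this can happen at most $4/\delta_0$ times, which is eventually fewer than $m$.

Only the diagonals and the selected rows and columns of the estimated matrices are needed. The cost is $O(nPm+Pm^3)=O(nPm)$. ∎
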